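# Correcting an Adjoint Mismatch on the Span of the Iterates: Convergence Results for the Condat-Vũ Algorithm Without Spectral Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In tomographic reconstruction, the adjoint of a linear operator is often replaced by a surrogate. Existing convergence theorems for primal-dual splitting then impose a compatibility condition between the surrogate, the operator, and the regularization. We ask whether this condition disappears if the algorithm reuses its own forward evaluations, which determine the component of the true adjoint on the span of the points computed so far. We analyze the Condat-Vũ algorithm with this correction, in Hilbert spaces and for arbitrary bounded surrogates. If the nonsmooth composite term is Lipschitz continuous, the averaged iterates form a minimizing sequence of a convex cost. This cost coincides with the true one on the explored subspace, and its operators differ from the true ones by at most the mismatch. If the composite term is smooth and the proximable term is strongly convex, with any modulus, the iterates converge strongly. A finite inner loop is used when the nonsmooth term is also mismatched. For bounded primal and dual domains, we obtain a dimension-free rate for the residual. For the proximal gradient case with nonnegative terms and mismatch $\delta$, a residual $\varepsilon$ is reached with $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ forward evaluations and $O(1+\delta^2\varepsilon^{-2})$ stored vectors. For this scheme, the dependence on $\varepsilon$ of both bounds is sharp up to the logarithmic factor.

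**Key words.** Adjoint mismatch, primal-dual algorithms, secant updates, Galerkin approximation, convergence rates, CT reconstruction.

**AMS subject classifications.** 65K10, 90C25, 47H05, 94A08

## 1. Introduction

Variational image reconstruction leads to convex costs of the form $f(x)+h(Hx)+g(Dx)$, where $H$ and $D$ are large linear operators. Primal-dual splitting methods, such as those of Chambolle and Pock [3], Condat [8], and Vũ [19], access these operators only through products with them and with their adjoints. In Computed Tomography (CT), the projector and the backprojector are commonly discretized independently, so that they are not adjoint to each other [20]. This *adjoint mismatch* can destroy the monotonicity on which the methods rely, and the iterates may then diverge.

The available convergence theorems recover monotonicity, or a weak form of it, by assumption. A spectral shift is used for algebraic reconstruction in [10], and a cocoercivity condition for the proximal gradient algorithm in [6]. Chouzenoux, Contreras, Pesquet, and Savanier [5] study three primal-dual schemes. For a surrogate $\overline K$ of $H^*$, their analysis of the Condat-Vũ (CV) algorithm requires $\overline KH$ to be cocoercive. When $D^*$ is also replaced by an operator $V^*$, they smooth $g$ with a parameter $\mu$ and require $4\mu\lambda_{\min}\ge\|V-D\|^2$, where $\lambda_{\min}=\inf_{\|x\|=1}\langle x,\overline KHx\rangle$. Lorenz and Schneppe [16] need the product of two strong convexity moduli to exceed $2\|V-D\|^2$. Other splittings are considered in [7], and Pesquet and Roldán [18] recently relaxed monotonicity to semimonotonicity. For a fixed surrogate, some condition of this kind is unavoidable (Example 6.1).

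In [5], the surrogate may vary along the iterations, and its variations are treated as summable errors. We ask whether they can be put to use instead. A product $Hx_k$ reveals $\langle H^*r,x_k\rangle$ for every $r$. Hence the algorithm already knows the orthogonal projection of the true backprojection onto the span of its iterates. *If the surrogate is corrected on this span, does the algorithm converge for every surrogate, and to what?* In finite dimension the correction eventually stops changing. This observation says nothing about infinite dimension, or about runs with fewer iterations than pixels, so the arguments have to be independent of the dimension.

We prove the following results. None of them restricts the size of the mismatch or the spectrum of $\overline KH$.

- If $g$ is Lipschitz continuous, the averaged iterates form a minimizing sequence of a convex cost that equals the true cost on the explored subspace. No smoothing or strong convexity is needed. If $f$ is strongly convex, the averages converge strongly. If $f$ is strongly convex and $g$ has a Lipschitz gradient, the iterates themselves do (Theorem 3.4).
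- Under strong convexity, the limit satisfies the error bound of [16], with only the unexplored part of the mismatch contributing (Proposition 3.5).
- If $g$ is Lipschitz continuous and $f$ has a bounded domain, the mean squared residual over $N$ iterations is $O(N^{-1/2})$ (Theorem 4.1).
- If $g=0$ and $f,h\ge0$, a limited-memory version reaches a residual $\varepsilon$ with $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ forward evaluations (Theorem 5.1). The exponent is sharp for this scheme (Proposition 6.2).

The price is the storage of past forward evaluations.

Several ingredients are classical. The correction is Broyden's update with projected steps [11], started from the surrogate. Minimizing the true cost over an explored subspace is the principle of AB-GMRES [13], which is the closest earlier work but is limited to least squares. Our inner loop resembles the null steps of bundle methods [14], and our basic estimate adapts the one in [4]. The rates use a blocking argument familiar from dynamic regret bounds [2] and the dyadic decomposition of Rademacher and Menshov [15]. Corrections learned from training data are studied in [17]. Forward evaluations alone cannot be expected to remove the bias at a dimension-free cost [9, 12]. To our knowledge, the convergence of proximal splitting under this correction has not been studied.

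Section 2 introduces the problem and the corrected operators. Section 3 establishes convergence and section 4 gives the rate. Section 5 deals with the limited-memory proximal gradient algorithm, and section 6 contains examples.

## 2. Preliminaries

### 2.1. Notation and background

We follow the notation of [1]. The spaces $\mathcal H,\mathcal G,\mathcal L$ are real Hilbert spaces, and $\Gamma_0(\mathcal H)$ is the class of proper lower semicontinuous convex functions on $\mathcal H$. If $f\in\Gamma_0(\mathcal H)$ and $p=\operatorname{prox}_{\tau f}(z-\tau b)$, then for every $x\in\operatorname{dom}f$,

$$
f(p)-f(x)+\langle b,p-x\rangle\le\frac1{2\tau}\big(\|z-x\|^2-\|p-x\|^2-\|p-z\|^2\big).\tag{2.1}
$$

If $h$ is convex with a $1$-Lipschitz gradient, then for all $s,t$ (see [1, Theorem 18.15]),

$$
\tfrac12\|\nabla h(t)-\nabla h(s)\|^2\le h(t)-h(s)-\langle\nabla h(s),t-s\rangle\le\tfrac12\|t-s\|^2.\tag{2.2}
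$$

If $g$ is convex and $\ell$-Lipschitz continuous, then $\operatorname{dom}g^*$ lies in the closed ball of radius $\ell$ centered at $0$.

All projectors are orthogonal. An increasing sequence of projectors converges pointwise to the projector onto the closure of the union of their ranges. Its increments are mutually orthogonal projectors.

### 2.2. Problem statement

Let $H\in\mathcal B(\mathcal H,\mathcal G)$, $D\in\mathcal B(\mathcal H,\mathcal L)$, $f\in\Gamma_0(\mathcal H)$, and $g\in\Gamma_0(\mathcal L)$. Let $h:\mathcal G\to\mathbb R$ be convex with a $1$-Lipschitz gradient. We consider the problem

$$
\underset{x\in\mathcal H}{\text{minimize}}\quad F(x)=f(x)+h(Hx)+g(Dx).\tag{2.3}
$$

The setting of [5] corresponds to $h=\frac12\|\cdot-y\|^2$.

We can apply $H$ and $D$. In place of their adjoints, we can only apply arbitrary operators $\overline K\in\mathcal B(\mathcal G,\mathcal H)$ and $V^*\in\mathcal B(\mathcal L,\mathcal H)$. Set

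$$
Ax=(Hx,Dx),\qquad B(r,u)=\overline Kr+V^*u,\qquad E=B^*-A,\qquad\delta=\|\overline K-H^*\|.
$$

For a projector $P$ on $\mathcal H$, define

$$
H_P=HP+\overline K^*(\mathrm{Id}-P),\qquad D_P=DP+V(\mathrm{Id}-P),
$$

so that $A_P=(H_P,D_P)=A+E(\mathrm{Id}-P)$. The associated cost and Lagrangian are

$$
F_P(x)=f(x)+h(H_Px)+g(D_Px),\qquad\Psi_P(x,u)=f(x)+h(H_Px)+\langle D_Px,u\rangle-g^*(u).
$$

We write $\Psi=\Psi_{\mathrm{Id}}$. The function $F_P$ is convex, $F_P=\sup_u\Psi_P(\cdot,u)$, and

$$
\|H_P-H\|\le\delta,\qquad\|D_P-D\|\le\|V-D\|,\qquad A_Px=Ax\ \text{ for }x\in\operatorname{ran}P.\tag{2.4}
$$

If $(q_j)_j$ is a finite orthonormal basis of $\operatorname{ran}P$ and the vectors $Aq_j$ have been stored, the exact adjoint of $A_P$ is computable:

$$
A_P^*w=Bw-\sum_j\langle q_j,E^*w\rangle q_j,\qquad\langle q_j,E^*w\rangle=\langle q_j,Bw\rangle-\langle Aq_j,w\rangle.\tag{2.5}
$$

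## 3. The corrected Condat-Vũ algorithm

### 3.1. Algorithm

Let $\tau,\sigma>0$, $x_{-1}=x_0\in\operatorname{dom}f$, and $u_0\in\operatorname{dom}g^*$. Let $(\eta_n)_{n\in\mathbb N}$ be tolerances in $]0,+\infty]$. Initially, $P$ is the projector onto $\mathbb Rx_0$.

**Corrected CV iterations:**

$$
\text{for }n=0,1,\ldots\quad\left\lfloor
\begin{array}{l}
u_{n+1}=\operatorname{prox}_{\sigma g^*}\big(u_n+\sigma D(2x_n-x_{n-1})\big)\\
r_n=\nabla h(Hx_n),\quad w_n=(r_n,u_{n+1})\\
\text{repeat}\\
\quad P_n\leftarrow P\\
\quad x_{n+1}\leftarrow\operatorname{prox}_{\tau f}(x_n-\tau A_{P_n}^*w_n)\\
\quad P\leftarrow\text{projector onto }\operatorname{ran}P_n+\mathbb Rx_{n+1}\\
\quad e_n\leftarrow\|(P-P_n)E^*w_n\|\\
\text{until }e_n\le\eta_n.
\end{array}\right.\tag{3.1}
$$

Below, $P_n$, $x_{n+1}$, and $e_n$ denote the values on exit from the inner loop, and $P_n^+$ is the value of $P$ at that time. Thus

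$$
x_n\in\operatorname{ran}P_n,\qquad x_{n+1}\in\operatorname{ran}P_n^+,\qquad P_n\le P_n^+\le P_{n+1}.\tag{3.2}
$$

Each iteration applies $B$ once. Each pass of the inner loop applies $A$ at most once, to the new basis vector. The stored products then give $Ax_{n+1}$ and, by (2.5), the number $e_n$.

The inner loop is finite. Indeed, $w_n$ is fixed during the loop and the increments of $P$ are mutually orthogonal. By Bessel's inequality, there are at most $1+\|E^*w_n\|^2/\eta_n^2$ passes.

Set $\chi_0=\tau^{-1}-\sigma\|D\|^2-\|H\|^2$. Sections 3 and 4 use the following assumption.

**Assumption 3.1.** *One of the following holds.*

*(a) $\eta_n\to0$ and $\chi:=\chi_0>0$.*

*(b) $V=D$, $\eta_n\equiv+\infty$, and $\chi:=\chi_0-\delta^2>0$.*

**Remark 3.2.** In case (a), the step-size condition does not involve the surrogates. In case (b), there is a single pass per iteration. For quadratic $h$, and up to a shift of the dual index, (3.1) is then the unrelaxed iteration [5, (3.4)] with

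$$
K_n=\overline K+P_n(H^*-\overline K).
$$

These operators converge pointwise, but not necessarily in norm, so the summability condition of [5, Assumption 3.2] is not available.

### 3.2. Convergence properties of the corrected CV algorithm

Define

$$
v_n=u_n+\sigma D(x_n-x_{n-1}),\qquad\Phi_n(x,u)=\frac{\|x_n-x\|^2}{2\tau}+\frac{\|v_n-u\|^2}{2\sigma},
$$

and the squared residual

$$
\mathcal R_n=\frac\chi4\|x_{n+1}-x_n\|^2+\frac1{2\sigma}\|u_{n+1}-v_n\|^2.
$$

The operator changes with $n$. In the next estimate, this affects the Lagrangian at the comparison point, while the Lagrangian at the new iterate is the true one.

**Lemma 3.3.** *Let $(x,u)\in\operatorname{dom}f\times\operatorname{dom}g^*$. Write $d=x_{n+1}-x_n$ and $\Phi_n=\Phi_n(x,u)$.*

*(i) We have*

$$
\begin{aligned}
&\Psi(x_{n+1},u)-\Psi_{P_n}(x,u_{n+1})+\tfrac12\|r_n-\nabla h(H_{P_n}x)\|^2\\
&\qquad+\frac{\chi_0}2\|d\|^2+\frac1{2\sigma}\|u_{n+1}-v_n\|^2\le\Phi_n-\Phi_{n+1}+e_n\|d\|.
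\end{aligned}\tag{3.3}
$$

*(ii) Under Assumption 3.1,*

$$
\Psi(x_{n+1},u)-\Psi_{P_n}(x,u_{n+1})+\mathcal R_n\le\Phi_n-\Phi_{n+1}+\zeta_n(x)^2/\chi,\tag{3.4}
$$

*where $\zeta_n(x)=\eta_n$ in case (a), and $\zeta_n(x)=\|(P_n^+-P_n)(\overline K-H^*)\nabla h(H_{P_n}x)\|$ in case (b). In both cases, $\zeta_n(x)\to0$.*

*Proof.* (i) Since $u_{n+1}=\operatorname{prox}_{\sigma g^*}(v_n+\sigma Dx_n)$, inequality (2.1) gives

$$
g^*(u_{n+1})-g^*(u)-\langle Dx_n,u_{n+1}-u\rangle\le\frac{\|v_n-u\|^2-\|u_{n+1}-u\|^2-\|u_{n+1}-v_n\|^2}{2\sigma}.
$$

Expanding $\|v_{n+1}-u\|^2=\|u_{n+1}-u+\sigma Dd\|^2$ turns this into

$$
\begin{aligned}
&g^*(u_{n+1})-g^*(u)-\langle Dx_{n+1},u_{n+1}-u\rangle\\
&\qquad\le\frac{\|v_n-u\|^2-\|v_{n+1}-u\|^2-\|u_{n+1}-v_n\|^2}{2\sigma}+\frac\sigma2\|Dd\|^2.
\end{aligned}\tag{3.5}
$$

By (3.2), $(\mathrm{Id}-P_n)x_{n+1}=(P_n^+-P_n)d$. Therefore

$$
\langle w_n,A_{P_n}x_{n+1}\rangle=\langle w_n,Ax_{n+1}\rangle+\langle(P_n^+-P_n)E^*w_n,d\rangle\ge\langle w_n,Ax_{n+1}\rangle-e_n\|d\|.
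$$

Applying (2.1) to the primal step, we obtain

$$
\begin{aligned}
&f(x_{n+1})-f(x)+\langle r_n,Hx_{n+1}-H_{P_n}x\rangle+\langle u_{n+1},Dx_{n+1}-D_{P_n}x\rangle\\
&\qquad\le\frac{\|x_n-x\|^2-\|x_{n+1}-x\|^2-\|d\|^2}{2\tau}+e_n\|d\|.
\end{aligned}\tag{3.6}
$$

Now use (2.2) with $s=Hx_n$, taking $t=Hx_{n+1}$ in the upper bound and $t=H_{P_n}x$ in the lower bound. This gives

$$
\langle r_n,Hx_{n+1}-H_{P_n}x\rangle\ge h(Hx_{n+1})-h(H_{P_n}x)+\tfrac12\|r_n-\nabla h(H_{P_n}x)\|^2-\tfrac12\|Hd\|^2.
$$

Inserting this in (3.6) and adding (3.5) yields (3.3).

(ii) In case (a), $e_n\le\zeta_n(x)$. In case (b), $E^*w_n=(\overline K-H^*)r_n$, so that $e_n\le\zeta_n(x)+\delta\|r_n-\nabla h(H_{P_n}x)\|$. It follows that

$$
e_n\|d\|\le\zeta_n(x)\|d\|+\tfrac12\|r_n-\nabla h(H_{P_n}x)\|^2+\tfrac{\delta^2}2\|d\|^2.
$$

In both cases, (3.4) follows from $\zeta_n(x)\|d\|\le\frac\chi4\|d\|^2+\zeta_n(x)^2/\chi$.

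In case (b), the sequence $(\nabla h(H_{P_n}x))_n$ converges strongly, and the projectors $P_n^+-P_n$ converge pointwise to $0$. Hence $\zeta_n(x)\to0$. ∎

Let $P_\infty$ be the pointwise limit of $(P_n)_n$. We call $\mathcal X=\operatorname{ran}P_\infty$ the *explored subspace*, and we set

$$
\widetilde F=F_{P_\infty},\qquad\widetilde\Psi=\Psi_{P_\infty},\qquad\overline x_N=\frac1N\sum_{n=1}^Nx_n.
$$

By (2.4), $\widetilde F=F$ on $\mathcal X$, and the operators in $\widetilde F$ differ from $H$ and $D$ by at most the respective mismatches.

**Theorem 3.4.** *Suppose that Assumption 3.1 holds.*

*(i) If $g$ is Lipschitz continuous, then*

$$
\lim_{N\to\infty}F(\overline x_N)=\inf_{\mathcal X}F=\inf_{\mathcal H}\widetilde F,
$$

*and every weak sequential cluster point of $(\overline x_N)_N$ minimizes $\widetilde F$.*

*(ii) If $g$ is Lipschitz continuous and $f$ is strongly convex, then $\widetilde F$ has a unique minimizer $\widetilde x$, and $\frac1N\sum_{n=1}^N\|x_n-\widetilde x\|^2\to0$. In particular, $\overline x_N\to\widetilde x$ strongly.*

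*(iii) If $g$ has a Lipschitz continuous gradient and $f$ is strongly convex, then $(x_n,u_n)_n$ converges strongly to $(\widetilde x,\nabla g(D\widetilde x))$, where $\widetilde x$ is the unique minimizer of $\widetilde F$.*

*(iv) If $\mathcal H$ and $\mathcal L$ are finite-dimensional and $\widetilde\Psi$ has a saddle point, then $(x_n,u_n)_n$ converges to a saddle point of $\widetilde\Psi$.*

*Proof.* (i) Let $\ell$ be a Lipschitz constant of $g$, and let $x\in\operatorname{dom}f$. Average (3.4) over $n<N$, using the convexity of $\Psi(\cdot,u)$ and the bound $\Psi_{P_n}(x,u_{n+1})\le F_{P_n}(x)$. Taking the supremum over $u\in\operatorname{dom}g^*$ gives

$$
F(\overline x_N)\le\frac1N\sum_{n<N}\Big(F_{P_n}(x)+\frac{\zeta_n(x)^2}\chi\Big)+\frac1N\Big(\frac{\|x_0-x\|^2}{2\tau}+\frac{2\ell^2}\sigma\Big).
$$

Since $A_{P_n}x\to A_{P_\infty}x$ and $h,g$ are continuous, $F_{P_n}(x)\to\widetilde F(x)$. Thus $\limsup F(\overline x_N)\le\inf\widetilde F$. Conversely, $\overline x_N\in\mathcal X$, so

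$$
\widetilde F(\overline x_N)=F(\overline x_N)\ge\inf_{\mathcal X}F\ge\inf\widetilde F.
$$

The last claim follows from the weak lower semicontinuity of $\widetilde F$.

(ii)–(iii) Let $\rho>0$ be a strong convexity modulus of $f$, so that $\widetilde F$ has a unique minimizer $\widetilde x$. Since $g$ is continuous, the sum rule [1, Theorem 16.47] provides $\widetilde u\in\partial g(D_{P_\infty}\widetilde x)$ such that

$$
-A_{P_\infty}^*\widetilde w\in\partial f(\widetilde x),\qquad\widetilde w=(\nabla h(H_{P_\infty}\widetilde x),\widetilde u).\tag{3.7}
$$

Let $\mu=0$ in (ii), and let $\mu>0$ be a strong convexity modulus of $g^*$ in (iii). As $x_{n+1}\in\mathcal X$,

$$
\Psi(x_{n+1},\widetilde u)-\widetilde\Psi(\widetilde x,u_{n+1})=\widetilde\Psi(x_{n+1},\widetilde u)-\widetilde\Psi(\widetilde x,u_{n+1})\ge\frac\rho2\|x_{n+1}-\widetilde x\|^2+\frac\mu2\|u_{n+1}-\widetilde u\|^2.
$$

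Moreover, since $A_{P_n}\widetilde x\to A_{P_\infty}\widetilde x$, there is a nonnegative sequence $\theta_n\to0$ such that

$$
\Psi_{P_n}(\widetilde x,u_{n+1})-\widetilde\Psi(\widetilde x,u_{n+1})+\zeta_n(\widetilde x)^2/\chi\le\theta_n(1+\|u_{n+1}-\widetilde u\|).
$$

With $\Phi_n=\Phi_n(\widetilde x,\widetilde u)$, inequality (3.4) now gives

$$
\frac\rho2\|x_{n+1}-\widetilde x\|^2+\frac\mu2\|u_{n+1}-\widetilde u\|^2+\mathcal R_n\le\Phi_n-\Phi_{n+1}+\theta_n(1+\|u_{n+1}-\widetilde u\|).\tag{3.8}
$$

In (ii), $(u_n)_n$ is bounded, and averaging (3.8) proves the claim.

In (iii), Young's inequality yields

$$
\Gamma_n:=\frac\rho2\|x_{n+1}-\widetilde x\|^2+\frac\mu4\|u_{n+1}-\widetilde u\|^2+\mathcal R_n\le\Phi_n-\Phi_{n+1}+\theta_n+\frac{\theta_n^2}\mu.
$$

Since $v_{n+1}=u_{n+1}+\sigma D(x_{n+1}-x_n)$, there is a constant $c>0$ with $\Gamma_n\ge c\,\Phi_{n+1}$. Hence $(1+c)\Phi_{n+1}\le\Phi_n+o(1)$. It follows that $\Phi_n\to0$, and then that $\Gamma_n\to0$. Finally, $\widetilde x\in\mathcal X$, so $\widetilde u=\nabla g(D\widetilde x)$.

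(iv) For large $n$, we have $P_n=P_n^+=P_\infty$ and $e_n=0$. By (3.3), $\Phi_n(x,u)$ is then nonincreasing for each saddle point $(x,u)$ of $\widetilde\Psi$, and both $x_{n+1}-x_n$ and $u_{n+1}-v_n$ tend to $0$. The bounded sequence $(x_n,v_n)_n$ has a cluster point $(x^*,u^*)$ with $x^*\in\mathcal X$. Passing to the limit in the two proximal steps shows that it is a saddle point of $\widetilde\Psi$. Therefore $\Phi_n(x^*,u^*)\to0$, and $u_n-v_n\to0$ concludes the proof. ∎

We next compare the limit with the solution of the original problem.

**Proposition 3.5.** *In the setting of Theorem 3.4(ii) or (iii), let $\rho>0$ be a strong convexity modulus of $f$ and let $\widehat x$ minimize $F$. Let $\widetilde w$ satisfy (3.7), and set $\xi=(\mathrm{Id}-P_\infty)E^*\widetilde w$. Then $\widetilde x$ minimizes $F$ over $\mathcal X$, and*

$$
F(\widetilde x)-F(\widehat x)\le\|\xi\|\operatorname{dist}(\widehat x,\mathcal X),\qquad\|\widetilde x-\widehat x\|\le\frac{\|\xi\|}\rho\le\frac{\|E^*\widetilde w\|}\rho.\tag{3.9}
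$$

*Proof.* Since $\widetilde x\in\mathcal X$, we have $A_{P_\infty}\widetilde x=A\widetilde x$. In addition, $A_{P_\infty}^*\widetilde w=A^*\widetilde w+\xi$. Hence (3.7) implies $-\xi\in\partial F(\widetilde x)$, where $\xi\perp\mathcal X$. So $\widetilde x$ minimizes $F$ over $\mathcal X$, and

$$
F(\widetilde x)-F(\widehat x)\le\langle\xi,\widehat x-\widetilde x\rangle=\langle\xi,(\mathrm{Id}-P_\infty)\widehat x\rangle.
$$

The strong monotonicity of $\partial F$ gives $\rho\|\widetilde x-\widehat x\|^2\le\langle\xi,\widehat x-\widetilde x\rangle$, from which the second estimate follows. ∎

**Remark 3.6.** The last bound in (3.9) has the form of [16, Theorem 1.2]. The first one shows that the bias vanishes as soon as $\widehat x\in\mathcal X$. The proofs above use only (3.2), so $\operatorname{ran}P$ may be enlarged between iterations by finitely many extra forward evaluations. If the extra directions span a dense subspace, then $\widetilde F=F$.

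## 4. Convergence rate of the corrected CV algorithm

The two proximal steps of (3.1) read

$$
\frac{x_n-x_{n+1}}\tau\in\partial f(x_{n+1})+H_{P_n}^*\nabla h(H_{P_n}x_n)+D_{P_n}^*u_{n+1},\qquad\frac{v_n-u_{n+1}}\sigma\in\partial g^*(u_{n+1})-D_{P_n}x_n.
$$

Thus $(x_{n+1},u_{n+1})$ satisfies the Kuhn-Tucker conditions for $F_{P_n}$ up to an error $O(\sqrt{\mathcal R_n})$. The implied constant depends only on the step sizes and the operator norms.

A minimizer of $\widetilde F$ may be poorly approximated in $\operatorname{ran}P_n$, so it is not a useful comparison point at finite time. We compare each block of iterates with the average of the preceding block instead.

**Theorem 4.1.** *Suppose that Assumption 3.1 holds, with $\eta_n^2=c/\sqrt{n+1}$ for some $c>0$ in case (a). Suppose that $g$ is $\ell$-Lipschitz continuous and that $\operatorname{dom}f$ has finite diameter $R$. Set*

$$
C_0=\frac{R^2}{2\tau}+\frac{(2\ell+\sigma\|D\|R)^2}{2\sigma},\qquad
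C_1=\begin{cases}2c&\text{in case (a)},\\ \delta^2(\|r_0\|+\|H\|R)^2&\text{in case (b)}.\end{cases}
$$

*Then, for every $N\ge1$,*

$$
\frac1N\sum_{n<N}\mathcal R_n\le\frac2{\sqrt N}\Big(F(x_0)-\inf F+C_0+\frac{C_1}\chi\Big).\tag{4.1}
$$

*These $N$ iterations take $N$ passes in case (b), and $O(N^{3/2})$ passes in case (a).*

*Proof.* Note that $\inf F$ is finite, since $\operatorname{dom}f$ is bounded and $F$ has a continuous affine minorant. Let $L=\lceil\sqrt N\rceil$ and, for $0\le j<L$, let $I_j=\{jL,\dots,(j+1)L-1\}$. Define

$$
y_0=x_0,\qquad y_{j+1}=\frac1L\sum_{n\in I_j}x_{n+1}.
$$

For $n\in I_j$, we have $y_j\in\operatorname{dom}f\cap\operatorname{ran}P_n$, and hence $\Psi_{P_n}(y_j,u_{n+1})\le F(y_j)$.

Choose $u\in\partial g(Dy_{j+1})$. By convexity,

$$
\sum_{n\in I_j}\Psi(x_{n+1},u)\ge L\Psi(y_{j+1},u)=LF(y_{j+1}).
$$

Summing (3.4) over $I_j$ with $x=y_j$, and using $\Phi_{jL}(y_j,u)\le C_0$, we get

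$$
L\big(F(y_{j+1})-F(y_j)\big)+\sum_{n\in I_j}\mathcal R_n\le C_0+\frac1\chi\sum_{n\in I_j}\zeta_n(y_j)^2.\tag{4.2}
$$

In case (a), $\sum_{n<L^2}\eta_n^2\le2cL=C_1L$. In case (b), $H_{P_n}y_j=Hy_j$ for $n\in I_j$, so Bessel's inequality gives

$$
\sum_{n\in I_j}\zeta_n(y_j)^2\le\delta^2\|\nabla h(Hy_j)\|^2\le C_1.
$$

Summing (4.2) over $j$ therefore yields

$$
\sum_{n<L^2}\mathcal R_n\le L\big(F(x_0)-\inf F+C_0+C_1/\chi\big).
$$

Since $N\le L^2$ and $L\le2\sqrt N$, this proves (4.1).

Finally, $(w_n)_n$ is bounded. In case (a), iteration $n$ thus takes at most $1+\|E^*w_n\|^2\sqrt{n+1}/c=O(\sqrt{n+1})$ passes. ∎

**Remark 4.2.** Inequality (4.2) only requires the subspaces to increase within a block and to contain $y_j$ and the current iterate. Hence (4.1) remains valid if, for a given $N$, the subspace is reset to $\operatorname{span}\{x_{jL},y_j\}$ at the start of each block. In case (b), at most $\lceil\sqrt N\rceil+2$ basis vectors are then stored.

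## 5. The corrected proximal gradient algorithm with limited memory

### 5.1. Algorithm

In this section $g=0$ and $D=V=0$, so that $E^*$ can be identified with $\overline K-H^*$. This still covers two mismatched operators when the composite term is smooth, as it is after the smoothing used in [5, section 5]. Indeed, if $\nabla g$ is $\beta$-Lipschitz continuous, one may replace $H$ by $(H,\sqrt\beta D)$ and $h$ by $(s,t)\mapsto h(s)+g(t/\sqrt\beta)$.

Fix an accuracy $\varepsilon>0$ and an integer $m\ge2$. Start from $x=x_0\in\operatorname{dom}f$, with $P$ the projector onto $\mathbb Rx_0$, and repeat the following pass.

**Corrected proximal gradient pass:**

$$
\left\lfloor
\begin{array}{l}
r=\nabla h(Hx),\quad p=\operatorname{prox}_{\tau f}(x-\tau H_P^*r)\\
\text{if }\|p-x\|\le\tau\varepsilon,\text{ stop and return }(x,P)\\
P^+=\text{projector onto }\operatorname{ran}P+\mathbb Rp\\
e=\|(P^+-P)E^*r\|,\quad P\leftarrow P^+\\
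\text{if }e\le\varepsilon/4,\text{ then }x\leftarrow p\\
\text{after every }m\text{th pass, reset }P\text{ to the projector onto }\mathbb Rx.
\end{array}\right.\tag{5.1}
$$

A pass that does not stop is *accepted* if $e\le\varepsilon/4$ and *rejected* otherwise. Each pass applies $H$ and $\overline K$ at most once, and at most $m+1$ pairs $(q_j,Hq_j)$ are stored.

Since $x\in\operatorname{ran}P$, we have $H_P^*r=\nabla(h\circ H_P)(x)$. The stopping test therefore says that the exact proximal gradient residual of $F_P$ at $x$ is at most $\varepsilon$.

### 5.2. Complexity of the corrected proximal gradient algorithm

Applying Bessel's inequality separately at each accepted point would give $O(\varepsilon^{-4})$ passes. To do better, we show that the oscillation of $r$ over any interval of time is controlled by the decrease of the true cost over that interval.

**Theorem 5.1.** *Suppose that $f\ge0$, $h\ge0$, and $\tau\|H\|^2\le1/2$. Set $\Delta=F(x_0)$ and assume that $m\ge192\,\delta^2\Delta/\varepsilon^2$. Then $F(x)$ never increases along (5.1), and the algorithm stops after at most*

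$$
m+\Big(\frac4\tau+384\,\delta^2\lceil\log_2m\rceil^2\Big)\frac\Delta{\varepsilon^2}\tag{5.2}
$$

*passes.*

*Proof.* Call *cycle* the sequence of passes between two resets. In a given cycle, let $y_0$ be the initial point and let $y_1,\dots,y_M$ be the accepted points. Write $r_k=\nabla h(Hy_k)$.

*Step 1: descent and oscillation.* The proof of (3.3) applies to the accepted pass from $y_k$ to $y_{k+1}$. For this pass, $d=y_{k+1}-y_k$ satisfies $\|d\|>\tau\varepsilon$. Since $\chi_0\ge1/(2\tau)$, we have

$$
e\|d\|\le\frac\varepsilon4\|d\|\le\frac{\chi_0}2\|d\|^2.
$$

For $a\le k$, the point $y_a$ lies in the current subspace. Hence (3.3) gives

$$
F(y_{k+1})-F(y_a)+\tfrac12\|r_k-r_a\|^2\le\frac{\|y_k-y_a\|^2-\|y_{k+1}-y_a\|^2}{2\tau}.\tag{5.3}
$$

Taking $a=k$ shows that $F(y_k)-F(y_{k+1})\ge\tau\varepsilon^2/2$. So $F$ decreases along accepted passes and, with $\omega=F(y_0)-F(y_M)$,

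$$
M\le\frac{2\omega}{\tau\varepsilon^2}.\tag{5.4}
$$

By (2.2) with $t=s-\nabla h(s)$ and $h\ge0$, we also have $\|r_k\|^2\le2h(Hy_k)\le2\Delta$.

For an interval $I=\{a,\dots,b-1\}\subset\{0,\dots,M-1\}$, set $\omega(I)=F(y_a)-F(y_b)$ and let $\overline r_I$ be the mean of $(r_k)_{k\in I}$. Summing (5.3) over $k\in I$ gives

$$
\sum_{k\in I}\|r_k-\overline r_I\|^2\le\sum_{k\in I}\|r_k-r_a\|^2\le2\sum_{k\in I}\big(F(y_a)-F(y_{k+1})\big)\le2|I|\,\omega(I).
$$

If $|I|\ge2$, split $I$ into two intervals $I',I''$ of sizes $\lceil|I|/2\rceil$ and $\lfloor|I|/2\rfloor$. Both sizes are at least $|I|/3$, so Jensen's inequality yields

$$
\|\overline r_{I'}-\overline r_I\|^2+\|\overline r_{I''}-\overline r_I\|^2\le6\,\omega(I).\tag{5.5}
$$

*Step 2: dyadic decomposition.* Let $\Pi_k$ be the sum of the increments $P^+-P$ over the passes of the cycle made at $y_k$. The projectors $\Pi_0,\dots,\Pi_M$ are mutually orthogonal, and the sum of $e^2$ over the cycle is

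$$
S=\sum_{k=0}^M\|\Pi_kE^*r_k\|^2.
$$

Suppose that $M\ge1$ and set $J=\lceil\log_2m\rceil$. Starting from $\{0,\dots,M-1\}$, split all intervals $J$ times as in Step 1, leaving singletons unchanged. Let $I_j(k)$ be the interval of generation $j$ that contains $k$. Since $M\le m$, we have $I_J(k)=\{k\}$, and

$$
r_k=\overline r_{I_0(k)}+\sum_{j=1}^Js_{j,k},\qquad s_{j,k}=\overline r_{I_j(k)}-\overline r_{I_{j-1}(k)}.
$$

The vector $s_{j,k}$ is constant in $k$ on each interval of generation $j$. Apply Bessel's inequality on each such interval, then (5.5) and the additivity of $\omega(\cdot)$. This gives

$$
\sum_{k<M}\|\Pi_kE^*s_{j,k}\|^2\le6\delta^2\omega.
$$

In the same way, the constant term $\overline r_{I_0(k)}$ contributes at most $2\delta^2\Delta$. By Minkowski's inequality,

$$
\Big(\sum_{k<M}\|\Pi_kE^*r_k\|^2\Big)^{1/2}\le\delta\big(\sqrt{2\Delta}+J\sqrt{6\omega}\big).
$$

Adding the bound $\|\Pi_ME^*r_M\|^2\le2\delta^2\Delta$, we obtain

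$$
S\le6\delta^2\Delta+12\delta^2J^2\omega.\tag{5.6}
$$

This inequality also holds when $M=0$.

*Step 3: counting.* Consider a complete cycle, made of $m$ passes none of which stops. Each of its $m-M$ rejected passes has $e>\varepsilon/4$, so $m-M\le16S/\varepsilon^2$. By (5.4) and (5.6),

$$
m\le\frac{96\,\delta^2\Delta}{\varepsilon^2}+\Big(\frac2\tau+192\,\delta^2J^2\Big)\frac\omega{\varepsilon^2}.
$$

The first term on the right is at most $m/2$. Hence

$$
m\le\Big(\frac4\tau+384\,\delta^2J^2\Big)\frac\omega{\varepsilon^2}.
$$

The numbers $\omega$ of the successive cycles add up to at most $\Delta$, and the final cycle has at most $m$ passes. This proves (5.2). ∎

With the smallest admissible $m$, the memory depends only on the ratio $\delta\sqrt\Delta/\varepsilon$. It does not depend on the dimension or on the conditioning of $H$.

## 6. Examples

The following examples are computed by hand. In all of them, $g=0$, $D=V=0$, and $h=\frac12\|\cdot-y\|^2$.

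### 6.1. Divergence and bias

**Example 6.1.** Let $f=\frac\rho2\|\cdot\|^2$ with $\rho>0$, and let $\alpha>0$.

(i) In $\mathbb R^2$, take $H=\operatorname{diag}(1,\alpha)$, $\overline K=\operatorname{diag}(1,-\alpha)$, and $\rho<\alpha^2$. The mismatch $\delta=2\alpha$ can be arbitrarily small. Without correction, the second coordinate follows an affine recursion with factor $(1+\tau\alpha^2)/(1+\tau\rho)>1$. It diverges for every step size, unless it starts at the fixed point. The corrected iteration converges by Theorem 3.4(iii).

(ii) In $\mathbb R$, take $H=\alpha$, $\overline K=0$, $y=1$, and $x_0=0$. Then $x_n\equiv0$, $|\xi|=\alpha$, and $\widehat x=\alpha/(\rho+\alpha^2)$. The correction does not remove the bias here. Letting $\alpha^2/\rho\to0$ shows that the constant in the distance bound of (3.9) cannot be improved.

### 6.2. Sharpness of the complexity and memory bounds

**Proposition 6.2.** *For every $\varepsilon>0$ and every integer $N\ge2$, there is a problem in $\mathbb R^{N+1}$ with $f,h\ge0$ and $\delta^2F(x_0)/\varepsilon^2=2(N+3)$ that has the following property. For every $\tau>0$, algorithm (5.1) makes more than $N$ passes, and it never stops if $m\le N$.*

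*Proof.* Let $z,q_1,\dots,q_N$ be an orthonormal basis and set $\alpha=2\varepsilon$. Define

$$
c_1=q_1+z,\qquad c_j=q_j-q_{j-1}+z\quad(2\le j\le N).
$$

All the inner products $\langle c_i,c_j\rangle$ are nonnegative. Let $C$ be the convex cone generated by $c_1,\dots,c_N$, let $f$ be the indicator function of $z+C$, and let $x_0=z$. Take $\mathcal G=\mathbb R$, $y=-1$, and

$$
Hx=\alpha\sum_{j=1}^N\langle q_j,x\rangle,\qquad\overline Kt=-\alpha t\,q_1.
$$

Then $F(x_0)=1/2$ and $\delta^2=\alpha^2(N+3)$, which gives the stated ratio. At $x=z$, we have $r=1$ and $p=z+\tau\operatorname{proj}_C(-H_P^*r)$.

Suppose that $x=z$ and $\operatorname{ran}P=\operatorname{span}\{z,q_1,\dots,q_k\}$, with $0\le k<N$. We claim that the pass is rejected and adds $q_{k+1}$ to the subspace. We use the fact that $\operatorname{proj}_Cb=\lambda c_i$ whenever $\lambda\ge0$ and $\langle b-\lambda c_i,c_j\rangle\le0$ for all $j$, with equality for $j=i$.

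If $k=0$, then $b=-H_P^*r=\alpha q_1$. We have $\langle b,c_1\rangle=\alpha$, $\|c_1\|^2=2$, and $\langle b,c_j\rangle\le0$ for $j\ne1$. Hence $\operatorname{proj}_Cb=\frac\alpha2c_1$. So $\|p-x\|=\tau\alpha/\sqrt2>\tau\varepsilon$, the new direction is $q_1$, and $e=2\alpha$.

If $k\ge1$, then $b=-H_P^*r=-\alpha\sum_{j\le k}q_j$. We have $\langle b,c_{k+1}\rangle=\alpha$, $\|c_{k+1}\|^2=3$, and $\langle b,c_j\rangle\le0$ for $j\ne k+1$. Hence $\operatorname{proj}_Cb=\frac\alpha3c_{k+1}$. So $\|p-x\|=\tau\alpha/\sqrt3>\tau\varepsilon$, the new direction is $q_{k+1}$, and $e=\alpha$.

In both cases $e>\varepsilon/4$, which proves the claim. The first $\min\{m,N\}$ passes are therefore rejected. If $m\le N$, the reset returns the algorithm to its initial state. ∎

For scheme (5.1), the memory requirement of Theorem 5.1 is thus sharp up to a constant factor. The mismatch term in (5.2) is sharp up to a constant and the factor $\lceil\log_2m\rceil^2$.

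## 7. Conclusion

The spectral conditions in the theory of mismatched splitting can be dispensed with, for the CV algorithm, by reusing past forward evaluations. Under the assumptions of Theorem 3.4, the corrected algorithm minimizes a convex cost that agrees with the true cost on the whole explored subspace, for any bounded surrogates.

Some limitations remain. The limit depends on the trajectory, and the rates concern the residual of the current cost $F_P$ rather than the distance to that limit. For nonsmooth $g$ in infinite dimension, we proved convergence of averages only, and we do not know whether the exponent in (4.1) is sharp. Proposition 6.2 applies to our scheme and not to all algorithms. The analysis assumes exact arithmetic, and we have not tested the method on CT data. Extensions to the Loris-Verhoeven and Combettes-Pesquet algorithms studied in [5] are left for future work.
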